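\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Nonlinear Stochastic Gradient Descent and Mixture Noise:\\ Lower Bounds and the Value of a Second Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close to stationarity nonlinear SGD can get when the gradient noise mixes a symmetric component with an arbitrary one of weight $\lambda$. \citet{A24} show that the squared gradient norm reaches a neighbourhood of zero, of size $\cO(d^2\lambda)$ for sign SGD in dimension $d$. We determine the best possible dependence on $d$ over all bounded nonlinearities, for every fixed batch size. With one stochastic gradient per iteration, every nonlinearity can be stalled at $\Omega(d\lambda^2)$, and normalization is exactly optimal when the symmetric component is a spherical Gaussian. With two stochastic gradients, a simple nonlinearity that checks one against the other reaches $\cO(\sqrt d\,\lambda^{3/2})$ without any moment condition. It reaches $\cO(\sqrt d\,\lambda^2)$ if the symmetric component has bounded covariance and $d\ge\lambda^{-4}$. Further samples do not lower the exponent of $d$: every nonlinearity acting on $B$ samples can be stalled at $\Omega(\sqrt d\,\lambda^2/B^2)$. The lower bounds hold on convex costs, for all bounded step-size schedules and for all iterations simultaneously.
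\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f$ is smooth and an oracle returns the gradient $\nabla f(x)$ plus noise. Nonlinear SGD passes each noisy gradient through a bounded map, such as sign, clipping or normalization, before taking a step. \citet{A24} analyze a large class of such maps. They prove convergence in high probability for symmetric noise, however heavy its tails.

They also treat noise with probability density function (PDF) $(1-\lambda)P_1+\lambda P_2$, where only $P_1$ is symmetric. In this case their Theorem~3 bounds $\min_{k\le t}\|\nabla f(x^{(k)})\|^2$ by a vanishing term plus a constant, the size of the \emph{neighbourhood}. This constant depends on the nonlinearity and on the dimension. For sign SGD it is of order $d^2\lambda$, and the theorem requires $\lambda=\cO(1/d)$. Since the nonlinearity is ours to choose, it is natural to ask how small the neighbourhood can be made.

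The answer depends on how many samples the nonlinearity sees. For fixed $\lambda$ and unit noise scale in each direction, the optimal size is of order $d$ with one sample and of order $\sqrt d$ with two. It remains of order $\sqrt d$ with any fixed number of samples. Table~\ref{tab:comp} lists the bounds.

\begin{table}[ht]
\centering\small
\caption{Size of the neighbourhood under mixture noise, for unit noise scale in each direction.}\label{tab:comp}
\begin{tabular}{lllll}
\toprule
Work & Nonlinearity & Batch & Range of $\lambda$ & Neighbourhood\\
\midrule
\citet{A24} & sign & $1$ & $\cO(1/d)$ & $\cO(d^2\lambda)$\\
Theorem~\ref{thm:one} & every map & $1$ & $<1/2$ & $\Omega(d\lambda^2)$\\
Theorem~\ref{thm:upper} & clipping & $1$ & $\le1/100$ & $\cO(d\lambda^2)$\\
\midrule
Theorem~\ref{thm:upper} & cross-checked clipping & even $B$ & $\le1/100$ & $\cO(\sqrt d\,\lambda^{2-1/B})$\\
Theorem~\ref{thm:upper} & cross-checked clipping & $2$ & $\le1/100$ & $\cO(\sqrt d\,\lambda^{2})^\dagger$\\
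Theorem~\ref{thm:batch} & every map & any $B$ & $<1/2$ & $\Omega(\sqrt d\,\lambda^2/B^2)$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^\dagger$For $d\ge\lambda^{-4}$ and $P_1$ with bounded covariance. Both lower bounds hold for such $P_1$.}
\end{table}

\paragraph{Literature Review.}
For symmetric noise, \citet{A25} improve the rate of \citet{A24} to $\widetilde\cO(t^{-1/2})$. They handle non-symmetric noise given either one noiseless gradient or an unbiased oracle. The mixture model provides neither. \citet{MG23} analyze a clipped SGD on corrupted streams. Their bounds involve moments of the norm of the noise, whose square is of order $d$ in our normalization.

The mixture is the contamination model of \citet{H64}, who showed that the median has the smallest worst-case bias on the line. The closest predecessor of our one-sample lower bound is the work of \citet{HS93}, who show that the contamination bias of locally linear estimators must grow with the dimension. For the geometric median the bias is of order $\lambda\sqrt d$ \citep{LRV16}. Theorem~\ref{thm:one} is an exact counterpart of these results for SGD, for every $\lambda<1/2$ and every bounded map.

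High-dimensional robust estimators avoid the factor $\sqrt d$ \citep{DKKLMS16,LRV16}, also for product and elliptical noise without moments \citep{NST23}. They have been used to estimate gradients \citep{PSBR20}. Each estimate, however, uses $\Omega(d)$ samples, either in one batch or through a state maintained along the stream \citep{DKPP22}. We know of no earlier result showing that a batch of constant size improves the dependence on $d$, or limiting that improvement.

Lower bounds on the bias of clipping appear in \citet{KHS23} and \citet{N26}. \citet{KHJ21} prove an error floor for Byzantine-robust rules that do not use history. These bounds rely on skewed noise and do not isolate the role of the dimension. The observation that a negative inner product with the gradient defeats a method is used by \citet{XKG19}. Our Lemma~\ref{lm:stall} implements it with a Huber-type cost, as \citet{N26} do in one dimension.

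Inner products between stochastic gradients have been used to adapt step-sizes \citep{K58,DJ93} and to score updates against a trusted gradient \citep{CFLG21}. In our nonlinearity neither sample is trusted. As in the depth of \citet{T75}, the gain comes from testing along one direction at a time. A related scale $d^{1/4}$ appears in robust mean testing \citep{CHLLN23}. Our use of Markov's polynomial inequality follows the polynomial method of \citet{NS94}.

\paragraph{Contributions.}
\begin{enumerate}
\item We find the exact optimal neighbourhood over all one-sample nonlinearities when $P_1$ is a spherical Gaussian. Normalization attains it, and it is at least $d\lambda^2$ times the variance (Theorem~\ref{thm:one}).
\item We construct a two-sample nonlinearity, computable in $\cO(d)$ operations, whose neighbourhood grows only as $\sqrt d$. It needs no noise moments and converges at the rate $\widetilde\cO(t^{-1/2})$ with high probability (Theorem~\ref{thm:upper}).
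\item We prove that no nonlinearity of $B$ samples improves on the order $\sqrt d\,\lambda^2/B^2$ (Theorem~\ref{thm:batch}). No continuity, monotonicity or equivariance is assumed. In particular, a dimension-free neighbourhood requires a batch size polynomial in $d$.
\end{enumerate}

\paragraph{Paper Organization.}
Section~\ref{sec:frame} describes the methods and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $X_-=\max\{-X,0\}$, and $DG$ for the Jacobian of a map $G$. Expectation with the noise drawn from $P_1$ is denoted by $\E_1$.

\section{Proposed Framework}\label{sec:frame}

A method consists of a batch size $B$, a map $\Psi:(\R^d)^B\to\R^d$, and deterministic step-sizes $\alpha_t>0$. It starts from a deterministic $x^{(1)}$. In iteration $t$ it queries the oracle $B$ times at $x^{(t)}$ and sets
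\begin{equation}\label{eq:update}
x^{(t+1)}=x^{(t)}-\alpha_t\Psi\big(\nabla f(x^{(t)})+z^{(t)}_1,\dots,\nabla f(x^{(t)})+z^{(t)}_B\big),
\end{equation}
where $z^{(t)}_j$ are the noise vectors.

\begin{assump}\label{as:map}
The map $\Psi$ is Borel measurable and $\|\Psi\|\le C$ for some $C>0$. Its average over all orderings of its $B$ arguments is not almost everywhere zero.
\end{assump}

The last condition only excludes maps whose mean is zero for every gradient and every noise PDF. The map may depend on $d$, on $\lambda$, and on the noise scales $\sigma,M$ defined below. Assumption~\ref{as:map} covers:
\begin{enumerate}
\item \emph{The nonlinearities of \citet{A24}}, for which $B=1$.
\item \emph{Maps that are neither component-wise nor radial}, such as spectral clipping, or sparsification followed by normalization.
\item \emph{Bounded aggregation rules}, such as majority vote, or any nontrivial robust mean estimator followed by clipping.
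\end{enumerate}

We now define the map used in our upper bounds. Let
\[
h(y)=\min\{1,2M/\|y\|\}\,y,\qquad \psi(u)=\max\{-1,\min\{1,u\}\}.
\]
For an odd integer $q$ and $\rho>0$, \emph{cross-checked clipping} uses $B=q+1$ samples and is given by
\begin{equation}\label{eq:cross}
\Psi(y_0,y_1,\dots,y_q)=h(y_0)\bigg[1+\prod_{j=1}^q\frac1\rho\,\psi\Big(\frac{\ip{h(y_0)}{y_j}}{4\sigma M}\Big)\bigg].
\end{equation}
The first sample proposes a direction, and the others vote on whether it agrees with the gradient. The main case is $q=1$.

\section{Theoretical Guarantees}\label{sec:main}

Subsection~\ref{sub:pre} states the assumptions. Subsection~\ref{sub:main} compares one sample with two, and Subsection~\ref{sub:beyond} treats arbitrary batches.

\subsection{Preliminaries}\label{sub:pre}

\begin{assump}\label{as:cost}
The cost $f$ has an $L$-Lipschitz gradient and a stationary point, and $\Delta=f(x^{(1)})-\inf f$ is finite.
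\end{assump}

\begin{assump}\label{as:noise}
The noise vectors are independent, with common PDF $P=(1-\lambda)P_1+\lambda P_2$. The PDF $P_2$ is arbitrary. The PDF $P_1$ is symmetric and positive around zero. For some $0<\sigma\le M$ and every unit vector $v$,
\[
P_1\big(|\ip vz|\le\sigma\big)\ge\tfrac12,\qquad P_1\big(\|z\|\le M\big)\ge\tfrac12 .
\]
\end{assump}

\begin{remark}
This is Assumption~5 of \citet{A24}. The two inequalities only name the scales of $P_1$, since every distribution satisfies them for some $\sigma$ and $M$.
\end{remark}

To compare upper and lower bounds we also use a smaller class of noises.

\begin{assump}\label{as:cov}
For every unit vector $v$ we have $\E_1\ip vz^2\le\sigma^2/2$, and $M=\sigma\sqrt d$.
\end{assump}

By Chebyshev's inequality, Assumption~\ref{as:cov} implies both inequalities in Assumption~\ref{as:noise}. Following \citet{A24}, define the denoised nonlinearity
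\[
\Phi(g)=\E\,\Psi(g+z_1,\dots,g+z_B),\qquad z_1,\dots,z_B\sim P\text{ independent}.
\]

\begin{definition}
The map $\Psi$ \emph{stalls at level $R$} under the noise $P$ if there is a vector $g$ with $\|g\|^2\ge R$ and the following property. For every $x^{(1)}$, $L>0$, $\beta\in(0,1)$ and every bounded step-size schedule, there is a convex cost satisfying Assumption~\ref{as:cost} for which
\[
\mathbb P\big(\nabla f(x^{(t)})=g\text{ for all }t\ge1\big)\ge1-\beta .
\]
\end{definition}

\begin{lemma}\label{lm:stall}
Let Assumptions~\ref{as:map} and~\ref{as:noise} hold. If $\ip g{\Phi(g)}<0$, then $\Psi$ stalls at level $\|g\|^2$.
\end{lemma}

\subsection{Main Results}\label{sub:main}

We begin with one sample. For $\eta\sim\cN(0,I_d)$ and a unit vector $u$, let
\[
m_d(r)=\E\,\frac{\ip u{ru+\eta}}{\|ru+\eta\|},\qquad r\ge0 .
\]
This function does not depend on $u$. It is continuous and increases strictly from $0$ towards $1$. For $\lambda\in(0,1/2)$, let $r_\star$ be the solution of $m_d(r_\star)=\lambda/(1-\lambda)$.

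\begin{theorem}\label{thm:one}
Let $B=1$, $\lambda\in(0,1/2)$ and $P_1=\cN(0,s^2I_d)$. Then $r_\star>\lambda\sqrt d/(1-\lambda)$, and the following hold.
\begin{enumerate}
\item For every $\Psi$ satisfying Assumption~\ref{as:map} and every $0<r<r_\star$, there is a PDF $P_2$ under which $\Psi$ stalls at level $s^2r^2$.
\item Let $\Psi(y)=y/\|y\|$ and $\alpha_t=a/(t+1)^\delta$, with $a>0$ and $\delta\in[1/2,1)$. For every $P_2$ and every cost satisfying Assumption~\ref{as:cost}, we have $\inf_t\|\nabla f(x^{(t)})\|^2\le s^2r_\star^2$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
Averaging a one-sample nonlinearity over a mini-batch does not change $\Phi$. The lower bound therefore applies to such averages, whatever the batch size.
\end{remark}

\begin{remark}
For radial maps, the explicit constants of \citet{A24} give a neighbourhood proportional to $1/P_1(0)$. When $2\pi s^2<1$ this is exponentially small in $d$, which Theorem~\ref{thm:one} excludes. The discrepancy arises in the proof of their Lemma~3.2, where the probability of a small set is bounded below by the value of the density at zero. It affects those constants but not the form of their theorem.
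\end{remark}

The next lemma shows what a second sample gains.

\begin{lemma}\label{lm:drift}
Let Assumption~\ref{as:noise} hold with $0<\lambda\le1/100$. Then, for every $g\in\R^d$,
\begin{equation}\label{eq:drift}
\ip g{\Phi(g)}\ge\tfrac14\min\{\|g\|^2,M\|g\|\}-\tfrac18\cE
\end{equation}
in each of the following cases.
\begin{enumerate}
\item $\Psi=h$, with $\cE=40M^2\lambda^2$.
\item $\Psi$ is \eqref{eq:cross} with any even $B$ and $\rho=\lambda^{1-1/B}$, with $\cE=240\,\sigma M\lambda^{2-1/B}$.
\item Assumption~\ref{as:cov} holds and $\Psi$ is \eqref{eq:cross} with $B=2$ and $\rho=4\lambda$, with $\cE=420\,\sigma M\lambda^2+\sigma^2/2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:cost} hold, consider any case of Lemma~\ref{lm:drift}, and let $\alpha_t=a/(t+1)^\delta$, with $a>0$ and $\delta\in[1/2,1)$. For $\beta\in(0,1)$, define
\[
\Gamma=a+\frac{a\|\nabla f(x^{(1)})\|+2a^2LC}{M},\qquad
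\Xi_t=\frac{8\Delta+4LC^2\sum_{k\le t}\alpha_k^2+32C^2\Gamma\log(1/\beta)}{\sum_{k\le t}\alpha_k}.
\]
With probability at least $1-\beta$, for all $t$ such that $\Xi_t\le M^2/4$,
\[
\min_{k\in[t]}\|\nabla f(x^{(k)})\|^2\le\cE+\Xi_t .
\]
For $\delta=1/2$ we have $\Xi_t=\cO(\log(t/\beta)/\sqrt t)$.
\end{theorem}

\begin{remark}
Cross-checking replaces one factor $M$, the size of the whole noise vector, by $\sigma$, its size in one direction. Under plain clipping, a corrupted sample can contribute $-2M\|g\|$ to the inner product with $g$. The vote in \eqref{eq:cross} is a one-dimensional test, so its accuracy does not depend on $d$. If a proposal points against the gradient by more than $\cO(\sigma\rho)$, the bracket is negative on average and reverses it. A corrupted proposal can therefore cost only $\cO(\sigma M\rho)$. This argument uses the independence of the samples.
\end{remark}

\begin{remark}
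The price is a larger transient, since $C=2M(1+\rho^{-q})$ for \eqref{eq:cross}. For $B=2$ this is polynomial in $1/\lambda$. Taking $B\ge\log_2(1/\lambda)$ in the second case gives $\cE\le480\,\sigma M\lambda^2$ with no moment condition, but with a much larger $C$. We have not optimized the numerical constants.
\end{remark}

\subsection{Beyond Two Samples}\label{sub:beyond}

One might expect each additional sample to lower the exponent of $d$ again. Our main lower bound rules this out.

\begin{theorem}\label{thm:batch}
Let $d,B\ge1$, $\sigma>0$ and $\lambda\in(0,1/2)$. For every $\Psi$ satisfying Assumption~\ref{as:map}, there is a noise satisfying Assumptions~\ref{as:noise} and~\ref{as:cov} under which $\Psi$ stalls at level
\[
\frac{\sigma^2\lambda^2}{900}\max\Big\{1,\frac{\sqrt d}{B^2}\Big\}.
\]
\end{theorem}

\begin{remark}
The proof compares two effects; take $\sigma$ of order one. Let $K$ be the largest average length of $\Phi$ that randomly placed clusters of outliers can produce. Since $\Phi$ is a polynomial of degree $B$ in the cluster weights, its derivative in each weight is $\cO(B^2K/\lambda)$. Integration by parts then bounds the average of $\ip g{\Phi}$ over $\|g\|=r$ by $\cO(r^2B^2K/(\lambda\sqrt d))$. On the other hand, the gradient can be moved by $\lambda/2$ in any direction without changing the law of the oracle's answers. Moving it against $\Phi$ lowers the inner product by about $\lambda K/2$. The second effect is the larger one when $r^2$ is a small multiple of $\lambda^2\sqrt d/B^2$.
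\end{remark}

Some polynomial decay in $B$ is unavoidable in Theorem~\ref{thm:batch}, as the next result shows.

\begin{theorem}\label{thm:large}
Let Assumptions~\ref{as:cost}--\ref{as:cov} hold with $0<\lambda\le1/100$, and let $q$ be odd. In \eqref{eq:cross}, take $\rho=\lambda$, replace $M$ by $M_q=\sigma\max\{\sqrt{d/q},640\lambda\}$, and let $y_0$ be the mean of $q$ separate samples, so that $B=2q$. Then the conclusion of Theorem~\ref{thm:upper} holds with $M_q$ in place of $M$ and $\cE=480\,\sigma M_q\lambda$.
\end{theorem}

Here $C$ is exponential in $q$, so Theorem~\ref{thm:large} is informative only about the limiting neighbourhood.

To summarize, fix $a>0$, $\delta\in[1/2,1)$ and $\alpha_t=a/(t+1)^\delta$. Let $\mathsf R_B$ be the infimum of all $R$ for which some map of $B$ samples satisfying Assumption~\ref{as:map} guarantees $\inf_t\|\nabla f(x^{(t)})\|^2\le R$ almost surely, for every cost and noise satisfying Assumptions~\ref{as:cost}--\ref{as:cov}.

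\begin{corollary}\label{cor:main}
Let $0<\lambda\le1/100$ and $d\ge\lambda^{-4}$. Then
\[
\tfrac12\,\sigma^2\lambda^2d\le\mathsf R_1\le40\,\sigma^2\lambda^2d,
\qquad
\frac{\sigma^2\lambda^2\sqrt d}{900B^2}\le\mathsf R_B\le421\,\sigma^2\lambda^2\sqrt d\quad(B\ge2).
\]
For fixed $\lambda$ and $\sigma$, keeping $\mathsf R_B$ bounded as $d\to\infty$ requires $B=\Omega(d^{1/4})$, and $B=\cO(d)$ suffices.
\end{corollary}

\section{Analytical Examples}\label{sec:ex}

\begin{example}
Let $P_1$ have independent coordinates with PDF $\frac32(1+|z|)^{-4}$, which is Example~1 of \citet{A24} with exponent $4$. Their bound for sign SGD is $d^2\lambda/(6(1-\lambda))$, valid for $\lambda<3/(8d+3)$. The coordinates have unit variance, so Assumption~\ref{as:cov} holds with $\sigma^2=2$. For all $\lambda\le1/100$, Theorem~\ref{thm:upper} gives $80d\lambda^2$ for clipping and $480\sqrt d\,\lambda^{3/2}$ for two-sample cross-checked clipping.
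\end{example}

\begin{example}
Let $P_1$ be the multivariate Cauchy law of $\eta/|\zeta|$, where $\eta\sim\cN(0,I_d)$ and $\zeta\sim\cN(0,1)$ are independent. It has no mean. Every unit projection is standard Cauchy, so $\sigma=1$. The events $\|\eta\|>2\sqrt d$ and $|\zeta|<0.3$ each have probability at most $1/4$, so we may take $M=7\sqrt d$. Two samples again give a neighbourhood of size $\cO(\sqrt d\,\lambda^{3/2})$.
\end{example}

\section{Conclusion}\label{sec:concl}

Under mixture noise, the smallest neighbourhood that nonlinear SGD can guarantee grows as $d$ with one sample per iteration, and as $\sqrt d$ with any fixed larger number. Cross-checked clipping attains the second order with two samples.

Two gaps remain. For growing batches and fixed $\lambda$, our bounds are of order $1+\sqrt d/B^2$ and $1+\sqrt{d/B}$, so the exponent of $B$ is open. For fixed even $B$ and no moment condition, the exponent of $\lambda$ is only located between $2-1/B$ and $2$. The lower bounds concern a map that is fixed in advance, and their costs are convex but not strongly convex. They do not cover methods that adapt the nonlinearity to past samples.

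\appendix

\section{Introduction}

Section~\ref{app:facts} collects standard facts. Section~\ref{app:proofs} proves the results of the main text.

\section{Useful Facts}\label{app:facts}

\begin{fact}[Hoeffding's lemma and Ville's inequality]\label{f:mart}
If $|X|\le c$, then $\E e^{\kappa(X-\E X)}\le e^{\kappa^2c^2/2}$ for all real $\kappa$. A non-negative supermartingale that starts at $1$ stays below $1/\beta$ at all times with probability at least $1-\beta$.
\end{fact}

\begin{fact}[Markov's polynomial inequality]\label{f:markov}
If $p$ is a polynomial of degree at most $B$ with coefficients in a real normed space, then $\|p'(0)\|\le2B^2\max_{u\in[0,1]}\|p(u)\|$.
\end{fact}
\begin{proof}
The scalar case is classical; see \citet[Chapter~5]{BE95}. Apply it to the composition of $p$ with a linear functional of norm one that takes the value $\|p'(0)\|$ at $p'(0)$.
\end{proof}

\begin{fact}\label{f:sphere}
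Let $U$ be uniform on the unit sphere of $\R^d$ and let $\Pi=I-UU^\top$. For $r>0$ and continuously differentiable $G:\R^d\to\R^d$,
\[
(d-1)\,\E\ip U{G(rU)}=r\,\E\tr\big(\Pi\,DG(rU)\big).
\]
\end{fact}
\begin{proof}
The operator $u_i\partial_k-u_k\partial_i$ generates rotations. Applied to $u\mapsto u_iG_k(ru)$, it therefore gives a function with mean zero on the sphere. On the sphere, the sum of these functions over all $i,k$ is $(1-d)\ip u{G(ru)}+r\tr((I-uu^\top)DG(ru))$.
\end{proof}

\begin{fact}\label{f:laplace}
Let $\xi$ have the Laplace PDF $2^{-d}e^{-\|x\|_1}$, and let $G:\R^d\to\R^d$ be smooth and bounded with bounded Jacobian. Then $\E\,DG(\xi)=\E[G(\xi)\sign(\xi)^\top]$, where the sign is taken component-wise.
\end{fact}
\begin{proof}
Integrate by parts in each coordinate.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:one}}

We first prove two lemmas that pass from $\Phi$ to the iterates.

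\begin{proof}[Proof of Lemma~\ref{lm:stall}]
Let $u=g/\|g\|$ and $X_t=\ip u{\Psi(g+z_1^{(t)},\dots,g+z_B^{(t)})}$. These variables are independent and bounded by $C$, with common mean $-b<0$. Set $\kappa=2b/(C^2\sup_t\alpha_t)$. By Fact~\ref{f:mart},
\[
\E e^{\kappa\alpha_tX_t}\le e^{-\kappa\alpha_tb+\kappa^2\alpha_t^2C^2/2}\le1 .
\]
Hence, with probability at least $1-\beta$, we have $\sum_{k\le t}\alpha_kX_k\le A:=\kappa^{-1}\log(1/\beta)$ for all $t$.

Define $f(x)=\varphi(\ip u{x-x^{(1)}}+A)$, where $\varphi'(y)=\|g\|+L\min\{y,0\}$. This cost is convex, has an $L$-Lipschitz gradient and attains its minimum. Its gradient equals $g$ on the half-space $\ip u{x-x^{(1)}}\ge-A$. On the event above, induction shows that $\ip u{x^{(t+1)}-x^{(1)}}=-\sum_{k\le t}\alpha_kX_k\ge-A$ for every $t$.
\end{proof}

The next lemma uses the offset technique of \citet{L23} and \citet{A25}. Write $g_k=\nabla f(x^{(k)})$ and $Z(g)=\min\{\|g\|^2,M\|g\|\}$.

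\begin{lemma}\label{lm:descent}
Let $\|\Psi\|\le C$, let Assumption~\ref{as:cost} hold, and let the noise vectors be independent and identically distributed. Let $M,\theta>0$ be arbitrary, and let $\alpha_t$ and $\Gamma$ be as in Theorem~\ref{thm:upper}. With probability at least $1-\beta$, for all $t$,
\[
\sum_{k\le t}\alpha_k\big(\ip{g_k}{\Phi(g_k)}-\theta Z(g_k)\big)\le\Delta+\frac{LC^2}2\sum_{k\le t}\alpha_k^2+\frac{C^2\Gamma}{2\theta}\log\frac1\beta .
\]
\end{lemma}
\begin{proof}
Let $\Psi_k$ be the value of $\Psi$ in iteration $k$, and let $Y_k=\alpha_k\ip{g_k}{\Phi(g_k)-\Psi_k}$. Summing the smoothness inequality along \eqref{eq:update} gives
\[
\sum_{k\le t}\alpha_k\ip{g_k}{\Phi(g_k)}\le\Delta+\frac{LC^2}2\sum_{k\le t}\alpha_k^2+\sum_{k\le t}Y_k .
\]
We have $\|g_k\|\le\|g_1\|+LC\sum_{j<k}\alpha_j$. Since $\delta\ge1/2$, we also have $\alpha_k\sum_{j<k}\alpha_j\le2a^2$. Therefore
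\[
\alpha_k\|g_k\|^2=\alpha_k\max\{1,\|g_k\|/M\}\,Z(g_k)\le\Gamma Z(g_k).
\]
Take $\kappa=2\theta/(C^2\Gamma)$. By Fact~\ref{f:mart}, the expectation of $e^{\kappa Y_k}$ given the past is at most $e^{\kappa^2C^2\alpha_k^2\|g_k\|^2/2}\le e^{\kappa\theta\alpha_kZ(g_k)}$. Thus $\exp\big(\kappa\sum_{k\le t}(Y_k-\theta\alpha_kZ(g_k))\big)$ is a supermartingale, and Ville's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
After rescaling, we may assume $s=1$.

\emph{The bound on $r_\star$.} Let $d\ge2$, take $u$ to be the first basis vector, and condition on $c^2=\sum_{i\ge2}\eta_i^2$. The derivative of $y\mapsto y/\sqrt{y^2+c^2}$ is even and decreasing in $|y|$. Its average over $y\sim\cN(r,1)$ is therefore largest at $r=0$, which gives $m_d(r)\le r\,m_d'(0)$. The same holds for $d=1$, where $m_1'$ is twice the standard normal PDF. Differentiating the Gaussian density gives
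\[
m_d'(0)=\E\big[\eta_1^2/\|\eta\|\big]=\E\|\eta\|/d<1/\sqrt d .
\]
Hence $\lambda/(1-\lambda)<r_\star/\sqrt d$.

\emph{Part 1.} By Lemma~\ref{lm:stall}, it suffices to find a unit vector $u$ and a PDF $P_2$ with $\ip u{\Phi(ru)}<0$. If $\Psi$ is almost everywhere constant, the constant is nonzero and we take $u$ opposite to it.

Otherwise, let $H(u)=\operatorname{ess\,sup}_y\ip u{\Psi(y)}$. The function $H$ is Lipschitz. Considering a countable dense set of $u$ shows that, for almost every $y$, we have $\ip u{\Psi(y)}\le H(u)$ for all $u$. Moreover, $H(u)+H(-u)$ is non-negative and not identically zero. Thus $\bar H=\E H(U)>0$, where $U$ is uniform on the unit sphere.

Let $Y=rU+\eta$, with $\eta$ independent of $U$, and let $V=Y/\|Y\|$. Given $Y$, the vector $U$ has density proportional to $e^{r\ip uY}$ on the sphere. Hence $\E[U\mid Y]=\gamma(\|Y\|)V$ for some function $\gamma\ge0$, and $\E\gamma(\|Y\|)=\E\ip UV=m_d(r)$. Since $V$ is uniform and independent of $\|Y\|$,
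\[
\E\ip U{\Psi(Y)}=\E\big[\gamma(\|Y\|)\ip V{\Psi(Y)}\big]\le\E\big[\gamma(\|Y\|)H(V)\big]=m_d(r)\bar H .
\]
It follows that the spherical average of
\[
(1-\lambda)\,\E\ip u{\Psi(ru+\eta)}-\lambda H(-u)
\]
is at most $((1-\lambda)m_d(r)-\lambda)\bar H<0$. Fix a unit vector $u$ at which this expression is negative. The essential infimum of $z\mapsto\ip u{\Psi(ru+z)}$ is $-H(-u)$. Let $P_2$ be uniform on a set of finite positive measure where this function is sufficiently close to its essential infimum. Then $\ip u{\Phi(ru)}<0$.

\emph{Part 2.} For normalization, $\ip g{\Phi(g)}\ge\|g\|\big((1-\lambda)m_d(\|g\|)-\lambda\big)$. Fix $r>r_\star$ and let $c=(1-\lambda)m_d(r)-\lambda>0$. Apply Lemma~\ref{lm:descent} with $M=1$ and $\theta=c/2$. If $\|g_k\|\ge r$ for all $k$, its left side is at least $\frac{cr}2\sum_{k\le t}\alpha_k$, which eventually exceeds its right side. This event therefore has probability at most $\beta$. Let $\beta\downarrow0$, and then $r\downarrow r_\star$.
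\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lm:drift}]
The claim is trivial for $g=0$, so let $g\ne0$. The map $h$ is the projection onto the ball of radius $2M$. Hence $u\mapsto\ip g{h(z+ug)}$ is non-decreasing for every $z$. If $\|z\|\le M$, it has slope $\|g\|^2$ on $[0,M/\|g\|]$. By symmetry $\E_1h(z)=0$, so
\begin{equation}\label{eq:clean}
\E_1\ip g{h(g+z)}=\E_1\ip g{h(g+z)-h(z)}\ge\tfrac12Z(g).
\end{equation}

\emph{Case 1.} By \eqref{eq:clean}, $\ip g{\Phi(g)}\ge\frac{1-\lambda}2Z(g)-2\lambda M\|g\|$. If $\|g\|\le M$, then $2\lambda M\|g\|\le Z(g)/5+5\lambda^2M^2$. If $\|g\|>M$, then $2\lambda M\|g\|\le Z(g)/5$. Either way \eqref{eq:drift} follows.

\emph{The votes.} For the map \eqref{eq:cross}, condition on $y_0$ and put
\[
v=\frac{h(y_0)}{2M},\qquad \tau=\frac{\ip gv}\sigma,\qquad b=\E_{z\sim P}\,\psi\Big(\frac\tau2+\frac{\ip vz}{2\sigma}\Big),\qquad T=\tau\Big(\frac b\rho\Big)^q .
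\]
The votes are conditionally independent, so
\begin{equation}\label{eq:split}
\ip g{\Phi(g)}=2\sigma M\,\E[\tau+T],\qquad 2\sigma M\tau=\ip g{h(y_0)} .
\end{equation}
Let $\zeta=\ip vz/(2\sigma)$. Under $P_1$ this variable is symmetric. Since $\|v\|\le1$, it lies in $[-\frac12,\frac12]$ with probability at least $\frac12$. For $\tau\ge0$, monotonicity of $\psi$ then gives
\[
\E_1\psi(\tau/2+\zeta)=\E_1\big[\psi(\tau/2+\zeta)-\psi(\zeta)\big]\ge\tfrac14\min\{\tau,1\}.
\]
The left side is odd in $\tau$, and $|\psi|\le1$. Consequently
\begin{equation}\label{eq:vote}
b\sign(\tau)\ge\tfrac15\min\{|\tau|,1\}-\lambda .
\end{equation}
As $q$ is odd, $T=|\tau|(b\sign(\tau)/\rho)^q$. By \eqref{eq:vote}, $T\ge0$ whenever $|\tau|\ge5\lambda$, and in general
\begin{equation}\label{eq:T}
T\ge-\min\{|\tau|,5\lambda\}\,(\lambda/\rho)^q .
\end{equation}
Suppose that $5(\rho+\lambda)\le1$. Then \eqref{eq:vote} gives $T\ge|\tau|$ whenever $|\tau|\ge5(\rho+\lambda)$. Hence, for every value of $y_0$,
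\begin{equation}\label{eq:any}
\tau+T\ge-5(\rho+\lambda)-5\lambda(\lambda/\rho)^q .
\end{equation}

\emph{Case 2.} Here $\lambda\le\rho\le1/10$ and $(\lambda/\rho)^q=\rho$. Use \eqref{eq:clean} and \eqref{eq:T} when the noise in $y_0$ comes from $P_1$, and \eqref{eq:any} when it comes from $P_2$. By \eqref{eq:split},
\[
\ip g{\Phi(g)}\ge\frac{1-\lambda}2Z(g)-2\sigma M\big(5\lambda\rho+10\lambda\rho\big)\ge\tfrac14Z(g)-30\,\sigma M\lambda^{2-1/B}.
\]

\emph{Case 3.} Here $q=1$ and $\lambda/\rho=1/4$. Let $X=\ip g{h(g+z)}$, where $y_0=g+z$. By \eqref{eq:T},
\[
2\sigma M(\tau+T)\ge X-\tfrac14|X|=\tfrac34X-\tfrac12X_- .
\]
Clipping multiplies its argument by a number in $(0,1]$, so
\[
X_-\le\big(\|g\|^2+\ip gz\big)_-\le\frac{\ip gz^2}{4\|g\|^2}.
\]
Assumption~\ref{as:cov} gives $\E_1X_-\le\sigma^2/8$. When $z$ comes from $P_2$, \eqref{eq:any} gives $\tau+T\ge-\frac{105}4\lambda$. Together with \eqref{eq:clean},
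\[
\ip g{\Phi(g)}\ge(1-\lambda)\Big(\frac38Z(g)-\frac{\sigma^2}{16}\Big)-\frac{105}2\sigma M\lambda^2\ge\tfrac14Z(g)-\tfrac18\cE. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lm:descent} with $\theta=1/8$. By \eqref{eq:drift}, its left side is at least $\frac18\sum_{k\le t}\alpha_k(Z(g_k)-\cE)$. Hence $\min_{k\in[t]}Z(g_k)\le\cE+\Xi_t$. In all three cases $\cE\le\frac34M^2$, because $\sigma\le M$ and $\lambda\le1/100$. If $\Xi_t\le M^2/4$, the minimizing index therefore has $Z(g_k)\le M^2$, and then $Z(g_k)=\|g_k\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}

After rescaling, we may assume $\sigma=3$. Call a noise PDF \emph{admissible} if it satisfies Assumptions~\ref{as:noise} and~\ref{as:cov}. By Lemma~\ref{lm:stall}, it suffices to find an admissible noise and a vector $g'$ with
\begin{equation}\label{eq:goal}
\ip{g'}{\Phi(g')}<0,\qquad\|g'\|^2\ge\frac{\lambda^2}{100}\max\Big\{1,\frac{\sqrt d}{B^2}\Big\}.
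\end{equation}
Averaging $\Psi$ over the orderings of its arguments does not change $\Phi$. We may thus assume that $\Psi$ is symmetric in its arguments and not almost everywhere zero. Define
\[
\widetilde\Psi(y_1,\dots,y_B)=\E\,\Psi(y_1+\eta_1,\dots,y_B+\eta_B),
\]
with independent $\eta_j\sim\cN(0,I_d)$. This map is symmetric, smooth and bounded, with bounded derivatives. It is not identically zero, because Gaussian convolution is injective on bounded functions.

\paragraph{Step 1: a family of noises.}
Let $\epsilon=\lambda/2$ and let $\pi$ be the Laplace law of Fact~\ref{f:laplace}. Let $W$ be the set of finitely supported sequences $w=(w_1,w_2,\dots)$ with $w_j\ge0$ and $\sum_jw_j\le\epsilon$. Write $w_0=1-\sum_{j\ge1}w_j$. For $g\in\R^d$ and points $\xi_1,\xi_2,\ldots\in\R^d$, define
\[
\nu=w_0\pi+\sum_{j\ge1}w_j\delta_{\xi_j},\qquad
F(w)=\int\widetilde\Psi(g+x_1,\dots,g+x_B)\,d\nu^{\otimes B}(x).
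\]
We suppress the dependence of $F$ on $g$ and the $\xi_j$. The function $F$ is a polynomial in $w$ of degree at most $B$. It is the mean of $\Psi$ when the oracle's answers are independent copies of $g+z$, with $z\sim\nu*\cN(0,I_d)$.

\paragraph{Step 2: the gradient can be moved by $\epsilon$.}
Fix $w\in W$, the points $\xi_j$, and a vector $e$ with $\|e\|\le\epsilon$. We claim that the PDF $P$ of $z-e$ is admissible.

Let $p$ be the PDF of $\pi*\cN(0,I_d)$. It is symmetric and positive, with covariance $3I_d$. Set
\[
P_1(y)=c^{-1}\min\{p(y+e),p(y-e)\},
\]
where $c$ is the normalizing constant. Then $P_1$ is symmetric and positive. The number $1-c$ is the total variation distance between the two translates of $p$. Convolution does not increase this distance, so it is at most the distance between $\cN(e,I_d)$ and $\cN(-e,I_d)$, which is at most $\|e\|$. Thus $c\ge1-\epsilon$, and
\[
P\ge w_0\,p(\cdot+e)\ge(1-\epsilon)^2P_1\ge(1-\lambda)P_1 .
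\]
Hence $P_2=(P-(1-\lambda)P_1)/\lambda$ is a PDF. Finally, $P_1\le p(\cdot+e)/(1-\epsilon)$ and $\epsilon\le1/4$, so for every unit vector $v$,
\[
\E_1\ip vy^2\le\frac{3+\epsilon^2}{1-\epsilon}\le\frac92=\frac{\sigma^2}2 .
\]
This proves the claim. Since $g+z=(g+e)+(z-e)$, under the noise $P$ we have $\Phi(g+e)=F(w)$.

Now suppose that $g$, $w$ and the $\xi_j$ satisfy
\begin{equation}\label{eq:cone}
\ip g{F(w)}<\epsilon\|F(w)\| .
\end{equation}
Then $F(w)\ne0$. Taking $e=-\epsilon F(w)/\|F(w)\|$ and $g'=g+e$, we obtain an admissible noise with $\ip{g'}{\Phi(g')}<0$ and $\|g'-g\|=\epsilon$.

\paragraph{Step 3: $F$ is not identically zero.}
Fix $g$, and suppose that $F(w)=0$ for all $w\in W$ and all points $\xi_j$. Take $w_j=0$ for $j>B$. The polynomial $F$ in $w_1,\dots,w_B$ vanishes on a set with nonempty interior, and hence everywhere. On the hyperplane $w_1+\dots+w_B=1$ it agrees with the homogeneous polynomial
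\[
\sum_{j_1,\dots,j_B\in[B]}w_{j_1}\cdots w_{j_B}\,\widetilde\Psi(g+\xi_{j_1},\dots,g+\xi_{j_B}),
\]
which must therefore vanish identically. Its coefficient of $w_1\cdots w_B$ is $B!\,\widetilde\Psi(g+\xi_1,\dots,g+\xi_B)$. This forces $\widetilde\Psi\equiv0$, a contradiction.

In particular, \eqref{eq:cone} can be satisfied with $g=0$, which gives $\|g'\|^2=\lambda^2/4$. This proves \eqref{eq:goal} when $\sqrt d<25B^2$. From now on let $\sqrt d\ge25B^2$, so that $d\ge625$, and put
\[
r=\frac{\lambda d^{1/4}}{5B}\ge2\epsilon .
\]

\paragraph{Step 4: derivatives in the weights.}
Let $g=rU$ with $U$ uniform on the unit sphere, and let $\xi_1,\xi_2,\ldots\sim\pi$, all independent. Define
\[
K=\sup_{w\in W}\E\|F(w)\| .
\]
Clearly $K\le C$. By Step~3 and continuity of $F$ in $g$ and the $\xi_j$, we have $K>0$.

Let $\mathbf 1_j$ be the $j$-th unit sequence. Let $\partial_j$ denote the derivative in $w_j$, with $w_0$ regarded as a function of $w$. For $w\in W$, consider
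\[
u\mapsto F\big((1-u)w+u\epsilon\mathbf 1_j\big),\qquad u\mapsto F\big((1-u)w\big).
\]
These are polynomials of degree at most $B$, with values in the space of random vectors normed by $\E\|\cdot\|$. Both are bounded by $K$ on $[0,1]$, because $W$ is convex. Their derivatives at $u=0$ differ by $\epsilon\,\partial_jF(w)$. Fact~\ref{f:markov} gives
\begin{equation}\label{eq:markov}
\E\|\partial_jF(w)\|\le\frac{4B^2K}\epsilon\qquad\text{for all }w\in W,\ j\ge1 .
\end{equation}

\paragraph{Step 5: derivatives in the gradient.}
Fix $w\in W$ supported on $[n]$, and let
\[
\phi(y)=B\int\widetilde\Psi(y,g+x_2,\dots,g+x_B)\,d\nu^{\otimes(B-1)}(x_2,\dots,x_B).
\]
This function does not depend on $\xi_{n+1}$. By the product rule and the symmetry of $\widetilde\Psi$,
\begin{align*}
D_gF(w)&=\sum_{j=1}^nw_jD\phi(g+\xi_j)+w_0\int D\phi(g+x)\,d\pi(x),\\
D_{\xi_j}F(w)&=w_jD\phi(g+\xi_j)\qquad(j\in[n]),\\
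\partial_{n+1}F(w)&=\phi(g+\xi_{n+1})-\int\phi(g+x)\,d\pi(x).
\end{align*}
The last line shows that $D_{\xi_{n+1}}\partial_{n+1}F(w)=D\phi(g+\xi_{n+1})$. Write $s_j=\sign(\xi_j)$. Applying Fact~\ref{f:laplace} to each of $\xi_1,\dots,\xi_{n+1}$, with the other variables fixed, we get
\[
\E[D_gF(w)\mid U]=\E\Big[\sum_{j=1}^nF(w)s_j^\top+w_0\,\partial_{n+1}F(w)s_{n+1}^\top\,\Big|\,U\Big].
\]
Fact~\ref{f:sphere}, applied with the $\xi_j$ fixed, now gives
\begin{equation}\label{eq:ibp}
\frac{d-1}{r^2}\,\E\ip g{F(w)}=\sum_{j=1}^n\E\ip{\Pi s_j}{F(w)}+w_0\,\E\ip{\Pi s_{n+1}}{\partial_{n+1}F(w)} .
\end{equation}
Note that $\|\Pi s_j\|\le\sqrt d$. By \eqref{eq:markov}, the last term is at most $w_0\sqrt d\cdot4B^2K/\epsilon$.

For $j\in[n]$, the vector $s_j$ has mean zero and is independent of the pair $(U,F(w-w_j\mathbf 1_j))$. Therefore, again by \eqref{eq:markov},
\begin{align*}
\E\ip{\Pi s_j}{F(w)}&=\E\ip{\Pi s_j}{F(w)-F(w-w_j\mathbf 1_j)}\\
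&\le\sqrt d\int_0^{w_j}\E\|\partial_jF(w-u\mathbf 1_j)\|\,du\le w_j\sqrt d\,\frac{4B^2K}\epsilon .
\end{align*}
The weights $w_0,\dots,w_n$ sum to one. Since $r^2=4\epsilon^2\sqrt d/(25B^2)$ and $d\ge625$, \eqref{eq:ibp} yields
\begin{equation}\label{eq:final}
\E\ip g{F(w)}\le\frac{r^2\sqrt d}{d-1}\cdot\frac{4B^2K}\epsilon=\frac{16}{25}\cdot\frac d{d-1}\,\epsilon K\le\frac23\,\epsilon K .
\end{equation}

\paragraph{Step 6: conclusion.}
Choose $w\in W$ with $\E\|F(w)\|>\frac23K$. By \eqref{eq:final}, the expectation of $\ip g{F(w)}-\epsilon\|F(w)\|$ is negative. Some realization of $U$ and the $\xi_j$ therefore satisfies \eqref{eq:cone}. Fix it. Step~2 provides an admissible noise and a vector $g'$ with $\ip{g'}{\Phi(g')}<0$ and
\[
\|g'\|^2\ge(r-\epsilon)^2\ge\frac{r^2}4=\frac{\lambda^2\sqrt d}{100B^2}.
\]
This is \eqref{eq:goal}. \qed

\subsection{Proofs of Theorem~\ref{thm:large} and Corollary~\ref{cor:main}}

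\begin{proof}[Proof of Theorem~\ref{thm:large}]
Define $h$ and $Z$ with $M_q$ in place of $M$. Relations \eqref{eq:split}--\eqref{eq:any} remain valid, because they only use that $\|v\|\le1$ and that the voting samples are independent of each other and of $y_0$.

Let $S$ be the event that all $q$ noise vectors in $y_0$ come from $P_1$. It has probability $p_S=(1-\lambda)^q\ge2^{-q}$. Given $S$, the vector $y_0-g$ is symmetric, and its second moment is at most $\sigma^2d/(2q)\le M_q^2/2$. Its norm is thus at most $M_q$ with probability at least $1/2$. As in \eqref{eq:clean}, it follows that $2\sigma M_q\E[\tau\mid S]\ge Z(g)/2$.

With $\rho=\lambda$, \eqref{eq:any} gives $\tau+T\ge-15\lambda$ for every $y_0$. If $\tau\ge15\lambda$, then \eqref{eq:vote} gives $T\ge2^q\tau$. These two bounds imply
\[
\tau+T\ge-15\lambda+p_S^{-1}(\tau-15\lambda)\,\mathbb I_S ,
\]
where $\mathbb I_S$ is the indicator of $S$. Taking expectations yields $\ip g{\Phi(g)}\ge Z(g)/2-60\,\sigma M_q\lambda$. This implies \eqref{eq:drift} with $\cE=480\,\sigma M_q\lambda$. The definition of $M_q$ ensures $\cE\le\frac34M_q^2$, so the proof of Theorem~\ref{thm:upper} applies.
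\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bounds follow from Theorem~\ref{thm:one} with $s^2=\sigma^2/2$ and $r=\lambda\sqrt d$, and from Theorem~\ref{thm:batch}. For the upper bounds, let $t\to\infty$ and then $\beta\to0$ in Theorem~\ref{thm:upper}, using the first and third cases of Lemma~\ref{lm:drift}. A map of two samples is also a map of $B\ge2$ samples, and $d\ge\lambda^{-4}$ gives $\sigma^2\le\sigma^2\lambda^2\sqrt d$. The last claim follows from Theorem~\ref{thm:batch}, and from Theorem~\ref{thm:large} with odd $q\in\{d,d+1\}$.
\end{proof}

\end{document}
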